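# How Many Neighbors? The Validity Window of $K$-Nearest-Neighbor Local Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independence test of Li et al. (NeurIPS 2023) uses nearest neighbors twice. It replaces $Y$ by a nearest neighbor's value to train a classifier, and it replaces $X$ by the value at one of $k$ neighbors to calibrate the resulting statistic. We ask how the two sampling errors interact, and for which $k$ the test keeps its level. We answer this for a logistic classifier on bounded features, refitted in every repetition, when the conditional laws have two derivatives in a $d$-dimensional conditioning variable. The errors multiply, except when both samplers select the same observation. Consequently, sampling from more distant neighbors can reduce the bias. For $d\ge5$ and $k=o(n)$, the test is asymptotically valid over this class if and only if $n^{1/2-2/d}\ll k\ll n^{2-d/4}$. This window is nonempty up to dimension seven, whereas existing guarantees for local permutation with occupied bins stop at three. Inside the window, the test has the local power of its oracle version. With fixed $k$, its type I error tends to one in a Gaussian model from the original paper. Excluding one point from each neighborhood removes the polynomial lower bound on $k$.

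## 1 Introduction

Given $n$ independent copies of $(X,Y,Z)$ with $Z\in\mathbb R^d$, conditional independence (CI) testing concerns the hypothesis

$$H_0: X\perp\!\!\!\perp Y\mid Z .$$

Li et al. [10] estimate conditional mutual information (CMI) by training a classifier to separate the observed triples from triples whose $Y$ is borrowed from a nearest neighbor. They obtain a $p$-value by repeating the computation with each $X$ borrowed from one of $k$ neighbors. Their theory keeps $k$ fixed, and their experiments use $k=7$.

Each borrowing step has a bias of order $n^{-2/d}$ or more, which exceeds the sampling error $n^{-1/2}$ once $d\ge5$. One might conclude that the test must then fail, and that a small $k$ is the safest choice. Both conclusions are wrong. The level depends on an interaction between the two steps, whose order for $d\ge5$ is

$$\frac1k\,n^{-2/d}+n^{-2/d}\Big(\frac kn\Big)^{2/d}. \tag{1}$$

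The second term is the product of the two biases. The first comes from the event, of probability about $1/k$, that $X$ and $Y$ are borrowed from the same observation. Comparing (1) with $n^{-1/2}$ gives the following table.

| Dimension | The level is asymptotically exact when |
|---|---|
| $d\le4$ | $1\ll k\ll n$ |
| $d=5$ | $n^{1/10}\ll k\ll n^{3/4}$ |
| $d=6$ | $n^{1/6}\ll k\ll n^{1/2}$ |
| $d=7$ | $n^{3/14}\ll k\ll n^{1/4}$ |
| $d\ge8$ | no choice works for all smooth nulls |

We prove sufficiency in Theorem 4 and, for $d\ge5$, necessity in Theorem 6. The choice $k\asymp n^{2/(d+2)}$ works for every $d\le7$. So does $k\asymp\log n$, provided the observation that lent $Y$ is not allowed to lend $X$. Theorem 5 builds from the same samples a test that is also consistent against all alternatives and detects departures of order $n^{-1/2}$.

## 2 Related Work

### 2.1 Nearest-neighbor bias and double robustness

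The second-order bias of nearest-neighbor averages is classical [1, 11], as are the cone and order-statistic arguments that we use [3, 20]. Products of two errors underlie the generalized covariance measure [19] and the robustness of the conditional randomization test [15].

The closest idea is the double cross-fitting of Newey and Robins [14]: fitting two regressions on separate samples removes a covariance term and leaves a product of biases. McClean et al. [12] develop this for the expected conditional covariance, and Gao et al. [6] debias a CI statistic with local polynomials. These methods exploit higher smoothness through regression. The test studied here only copies observed values, and its two samplers share their data.

### 2.2 CI testing by local resampling

No CI test has nontrivial power without restrictions on the null [19]. The conditional randomization test assumes that the law of $X$ given $Z$ is known [4] or accurately approximated [2]. Nearest-neighbor samplers appear in [9, 10, 17, 18], and the classifier-based CMI estimator is due to [13].

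Kim et al. [8] bound the excess type I error of local permutation by $O(\sqrt n\,h^2)$ for bins of diameter $h$, under Hellinger–Lipschitz conditions, and they establish tightness. Chen, Hore and Barber [5] allow adaptive bins and reach the same requirement for decomposable statistics with bins of bounded size. If a typical observation shares its bin, then $h\gtrsim n^{-1/d}$, so these bounds require $d\le3$.

Those results cover more statistics than ours and assume less smoothness. To our knowledge, however, no published calibration by copying or permuting neighbors' values has been proved valid, with root-$n$ power, beyond dimension three. The dimension-free guarantee stated in [10] is addressed in Remark 4.

## 3 $K$-Nearest-Neighbor Local Sampling

### 3.1 The classifier-based CMI estimator

Let $n$ be a multiple of six. Divide the indices into $n/2$ *donors* and $n/2$ *anchors*. Divide the anchors into a training fold $I_1$ of size $n/3$ and a test fold $I_2$ of size $n/6$. The description in [10] leaves open whether these splits are redrawn. We fix them once, for both classes and all repetitions.

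For an anchor $i$, let $N(i)$ be the donor whose $Z$-value is closest to $Z_i$. In repetition $b$, the anchor takes its $X$-value from an index $J_b(i)$, where $J_0(i)=i$ gives the observed data. The positive and negative examples are

$$W_i^{b,+}=(X_{J_b(i)},Y_i,Z_i),\qquad W_i^{b,-}=(X_{J_b(i)},Y_{N(i)},Z_i).$$

Let $\phi$ be a measurable feature map with values in $\mathbb R^m$. Logistic regression of the label on $\phi$, with an intercept and fitted on $I_1$, yields a logit $\hat s_b$. The estimator of [10] is

$$T^b=\frac1{|I_2|}\sum_{i\in I_2}\hat s_b(W_i^{b,+})-\log\Big\{\frac1{|I_2|}\sum_{i\in I_2}e^{\hat s_b(W_i^{b,-})}\Big\}. \tag{2}$$

Set $T^b=0$ if the likelihood has no unique maximizer.

### 3.2 The testing procedure

Throughout, $d$ and $B$ are fixed, $\alpha(B+1)\in\{1,\dots,B\}$, and $2\le k=k_n=o(n)$.

**Algorithm 1** (Algorithm 3 of [10])

1. Let $\mathcal M_i$ contain the $k$ indices closest to $Z_i$ in the whole sample, including $i$.
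2. For $b=1,\dots,B$ and each anchor $i$, draw $J_b(i)$ uniformly from $\mathcal M_i$, independently.
3. Compute $T^0,\dots,T^B$, refitting the classifier each time.
4. Reject if $p=\{1+\sum_{b=1}^B\mathbf 1(T^b\ge T^0)\}/(B+1)$ is at most $\alpha$.

We compare this *original rule* with two others. Under *donor exclusion*, $\mathcal M_i$ contains the $k$ closest indices other than $N(i)$. Under the *oracle rule*, the resampled $X$-values are fresh draws from the true law of $X$ given $Z_i$.

The analysis rests on the contrasts

$$D_i^b=\phi(W_i^{b,+})-\phi(W_i^{b,-}),\qquad S_t^b=\frac1{|I_t|}\sum_{i\in I_t}D_i^b,\qquad S^b=(S_1^b,S_2^b).$$

## 4 Theoretical Results

Proofs are in the Supplementary Materials. Let $p_z$ and $q_z$ be the laws of $X$ and of $Y$ given $Z=z$. Signed measures carry the total variation norm. The following two assumptions are in force throughout, and constants $C$ depend only on $d,m,B,L$.

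**Assumption 1 (Design).** $Z$ has a positive density $f$ on $\mathbb R^d$, $Ee^{\|Z\|/L}\le L$, and

$$|\log f(z')-\log f(z)|\le L(1+\|z\|)\|z'-z\|\quad\text{whenever }\|z'-z\|\le1.$$

**Assumption 2 (Smoothness).** The maps $z\mapsto p_z$ and $z\mapsto q_z$ are differentiable. Their derivatives are bounded by $L$ and are $L$-Lipschitz.

These assumptions cover the Gaussian and Laplace designs of [10], with its Gaussian, Laplace and Cauchy noise models. No smoothness in $x$ or $y$ is required. Define

$$\rho_n=n^{-\min(2/d,\,1/2)},\qquad \sigma_n=(k/n)^{\min(2/d,\,2/5)},\qquad \Lambda_n=\sqrt n\,\rho_n\Big(\frac1k+\sigma_n\Big).$$

Then $n^{-1/2}\le\rho_n\le\sigma_n$, and $\Lambda_n\to0$ is exactly the condition in the table.

The first lemma shows that averaging over a neighbor's direction makes its error quadratic in its distance. Put

$$[r]_z=\min\{1,(1+\|z\|)r\},\qquad \bar p_z(r)=E\big[p_Z-p_z\ \big|\ \|Z-z\|=r\big],$$

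and define $\bar q_z(r)$ likewise. For an anchor $i$, let $R_i'$ be the distance to its second-nearest donor and $R_i''$ the distance to its $k$th nearest other point. Write $\delta_i=[R_i']_{Z_i}$ and $\delta_i'=[R_i'']_{Z_i}$.

**Lemma 1.** *We have $\|\bar p_z(r)\|+\|\bar q_z(r)\|\le C[r]_z^2$, and*

$$E\delta_i^2\le C\rho_n,\qquad E\delta_i'^2\le C\sigma_n,\qquad E\delta_i^2\delta_i'^2\le C\rho_n\sigma_n .$$

The bias of the $Y$-sampler, the bias of the $X$-sampler, and their interaction are

$$\mu_n=ED_i^0,\qquad \nu_n=E\{\phi(W_i^{0,+})-\phi(W_i^{1,+})\},\qquad \beta_n=E(D_i^0-D_i^1).$$

For signed measures $a,a'$, write $\phi_z[a,a']=\iint\phi(x,y,z)\,a(dx)\,a'(dy)$. Let $\mathcal L=\Delta+2\nabla\log f\cdot\nabla$, acting in $z$.

**Theorem 2.** *Assume $H_0$ and $\|\phi\|\le L$.*

*(a) We have $\|\mu_n\|\le C\rho_n$, $\|\nu_n\|\le C\sigma_n$ and $\|\beta_n\|\le C\rho_n(k^{-1}+\sigma_n)$. Under donor exclusion, the term $k^{-1}$ is absent.*

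*(b) Let $d\ge5$, and let $p_z,q_z$ be twice continuously differentiable. Under the original rule, with $k$ fixed or tending to infinity,*

$$\begin{aligned}
\beta_n&=\frac{\rho_n}{k}\Big\{c_1\!\int\sum_{a=1}^d\phi_z[\partial_ap_z,\partial_aq_z]f^{1-2/d}+o(1)\Big\}+\rho_n\sigma_n\Big\{c_2\!\int\phi_z[\mathcal Lp_z,\mathcal Lq_z]f^{1-4/d}+o(1)\Big\},\\
\mu_n&=\rho_n\Big\{-c_0\!\int\phi_z[p_z,\mathcal Lq_z]f^{1-2/d}+o(1)\Big\},\\
\nu_n&=\sigma_n\Big\{-c_3\!\int\phi_z[\mathcal Lp_z,q_z]f^{1-2/d}+o(1)\Big\}.
\end{aligned}$$

*The constants $c_0,\dots,c_3$ are positive, depend only on $d$ and $\lim k$, and satisfy $c_1\le2c_0$.*

We next describe the fluctuations. Under a null law $P$, set

$$\psi=\phi-E(\phi\mid X,Z)-E(\phi\mid Y,Z)+E(\phi\mid Z),\qquad\Omega=E\psi\psi^T.$$

A *local alternative* is a sequence

$$dP_n=(1+g/\sqrt n)\,dP,\qquad g\text{ bounded},\qquad E(g\mid X,Z)=E(g\mid Y,Z)=0. \tag{3}$$

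Write $\gamma=E_P(\phi g)$ and $G^b=\sqrt n\,(S^b-E_PS^b)$.

**Lemma 3.** *The following hold for all three rules.*

*(a) Whether or not $H_0$ holds, $\operatorname{Var}\sum_{i\in I}h(W_i^{b,\pm})\le Cn$ for every fixed set $I$ of anchors and every measurable $h$ with $|h|\le1$.*

*(b) Assume $H_0$, $\|\phi\|\le L$ and $k\to\infty$. Every subsequence has a further subsequence along which*

$$(G^b)_{b=0}^B\Rightarrow(H+\xi^b)_{b=0}^B .$$

*The $\xi^b$ are i.i.d. $N(0,\operatorname{diag}(6\Omega,12\Omega))$ and independent of $H$, whose law is the same for the three rules. Under (3), the only change is that $(\gamma,\gamma)$ is added to the component $b=0$.*

**Assumption 3 (Features).** $\|\phi\|\le L$ and $\Omega\succeq L^{-1}I$.

The second condition says that no nontrivial combination of features is close to an additive function $a(x,z)+a'(y,z)$.

**Theorem 4.** *Let $P$ satisfy $H_0$ and Assumption 3. Suppose that either*

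*(i) the original rule is used and $\Lambda_n\to0$, or*

*(ii) donor exclusion is used, $k\to\infty$ and $\sqrt n\rho_n\sigma_n\to0$.*

*Then $\Pr(p\le\alpha)\to\alpha$, uniformly over laws and feature maps with the same $m$ and $L$. Under every local alternative (3), the power differs by $o(1)$ from the power under the oracle rule.*

**Remark 1.** By uniformity, $\phi$ may consist of the outputs of any learner trained on independent data, as long as Assumption 3 holds. We do not cover a boosted ensemble or a network that is retrained in full in every repetition.

**Remark 2.** For $d\ge5$, the bias $\mu_n$ can dominate a local signal. The classifier then learns the bias, even under the oracle rule. In the model of Section 5, the limit in A.4 is a one-sided test, whose power is below $\alpha$ when $\gamma<0$.

Centering across repetitions removes this defect. Take features $\phi_1,\phi_2,\dots$ with $|\phi_j|\le2^{-j}$ whose expectations determine a probability law, such as rescaled indicators of a countable generating $\pi$-system. Let $\bar S^b\in\ell_2$ be the average of $D_i^b$ over all anchors, and replace $T^b$ by

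$$U^b=\Big\|\bar S^b-\frac1{B+1}\sum_{b'=0}^B\bar S^{b'}\Big\|^2 .$$

**Theorem 5.** *Let $B\ge2$, and assume (i) or (ii) of Theorem 4. The test based on $U^b$ has the following properties.*

*(a) Its type I error tends to $\alpha$ under every null with $\Omega\ne0$.*

*(b) Under (3) with direction $tg$, where $Eg^2>0$, the lower limit of its power tends to one as $t\to\infty$.*

*(c) Its power tends to one under every fixed alternative satisfying Assumptions 1 and 2.*

**Remark 3.** Dimension seven is close to the limit of root-$n$ inference with two derivatives. For binary $X,Y$ with Hölder-2 regression functions and $d>8$, the functional $E\operatorname{Cov}(X,Y\mid Z)$ cannot be estimated at rate $n^{-1/2}$ in the minimax sense [16].

## 5 Sharpness in a Gaussian Scenario

One null model shows that both edges of the window are necessary. It is Scenario I of [10] with identity links:

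$$Z\sim N(0,I_d),\qquad X=\bar Z+0.5\,\epsilon_x,\qquad Y=\bar Z+0.5\,\epsilon_y. \tag{4}$$

Here $\bar Z$ is the mean of the coordinates of $Z$, and the errors are independent standard normal variables. The classifier uses the single feature $\phi=\operatorname{sign}(xy)$. Assumptions 1–3 hold.

**Theorem 6.** *In model (4) with $d\ge5$, the original rule satisfies*

$$\Pr(p\le\alpha)\to\alpha\quad\Longleftrightarrow\quad n^{1/2-2/d}\ll k\ll n^{2-d/4}.$$

*If $\liminf\Lambda_n>0$, then $\liminf\Pr(p\le\alpha)>\alpha$. If $\Lambda_n\to\infty$, then $\Pr(p\le\alpha)\to1$. In particular, the type I error tends to one for every fixed $k$ when $d\ge5$, and for every sequence $2\le k=o(n)$ when $d\ge8$.*

**Remark 4.** Model (4) satisfies Assumptions 1 and 2 of [10]. The conclusion $\Pr(p\le\alpha)\le\alpha+o(1)$ drawn after Theorem 3 there, for fixed $k$ and an unrestricted classifier, therefore fails. Its derivation applies a total variation bound for one observation to the entire vector of $X$-values. Our proof for fixed $k$ also applies if the splits are redrawn in each repetition or separately for each class. It does not contradict the simulations in [10], which use XGBoost at moderate sample sizes.

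## 6 Conclusion

The two nearest-neighbor samplers in [10] correct each other unless they select the same observation. Making that event rare, or forbidding it, gives an asymptotically exact test up to dimension seven.

The results are asymptotic in fixed dimension, and we report no simulations. Convergence near the threshold may be slow: for $d=7$, the best standardized bias bound is $n^{-1/126}$ under the original rule and nearly $n^{-1/14}$ under donor exclusion. Designs with a boundary, and bounded $k$ in dimensions $d\le4$, are not covered.

## References

[1] A. Abadie and G. Imbens. Large sample properties of matching estimators for average treatment effects. *Econometrica*, 2006.

[2] T. Berrett, Y. Wang, R. Barber and R. Samworth. The conditional permutation test for independence while controlling for confounders. *JRSS B*, 2020.

[3] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

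[4] E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.

[5] D. Chen, R. Hore and R. Barber. Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751, 2026.

[6] M. Gao, K. Gan and P. Ghosal. MixCIT: a kernel based local-polynomial debiased test for conditional independence on mixed-type data. arXiv:2607.12830, 2026.

[7] S. Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.*, 1988.

[8] I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman. Local permutation tests for conditional independence. *Ann. Statist.*, 2022.

[9] S. Li et al. Nearest-neighbor sampling based conditional independence testing. *AAAI*, 2023.

[10] S. Li, Y. Zhang, H. Zhu, C. D. Wang, H. Shu, Z. Chen, Z. Sun and Y. Yang. $K$-nearest-neighbor local sampling based conditional independence testing. *NeurIPS*, 2023.

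[11] Y. P. Mack. Local properties of $k$-NN regression estimates. *SIAM J. Algebraic Discrete Methods*, 1981.

[12] A. McClean, S. Balakrishnan, E. Kennedy and L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175, 2024.

[13] S. Mukherjee, H. Asnani and S. Kannan. CCMI: classifier based conditional mutual information estimation. *UAI*, 2019.

[14] W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

[15] Z. Niu, A. Chakraborty, O. Dukes and E. Katsevich. Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.*, 2024.

[16] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.*, 2009.

[17] J. Runge. Conditional independence testing based on a nearest-neighbor estimator of conditional mutual information. *AISTATS*, 2018.

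[18] R. Sen, A. Suresh, K. Shanmugam, A. Dimakis and S. Shakkottai. Model-powered conditional independence test. *NeurIPS*, 2017.

[19] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[20] C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.

# Supplementary Materials

## A Theoretical results

### A.1 Proof of Lemma 1

Put $w=1+\|z\|$. If $wr>1$, the first claim follows from $\|\bar p_z(r)\|\le2$.

Otherwise, given $\|Z-z\|=r$, the direction $\omega=(Z-z)/r$ has density proportional to $f(z+r\omega)$. By Assumption 1, its density relative to the uniform law is $1+O(wr)$, so $\|E\omega\|\le Cwr$. Assumption 2 then gives

$$\|\bar p_z(r)\|\le Lr\|E\omega\|+Lr^2/2\le C(wr)^2 .$$

The same argument applies to $\bar q_z$.

Let $F_z(r)=\Pr(\|Z-z\|\le r)$, and let $v_d$ be the volume of the unit ball. For $r\le1/w$ we have $F_z(r)\ge e^{-L}v_df(z)r^d$. Since $F_z$ is increasing and $[r]_z\le1$,

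$$[r]_z^2\le C\{w^dF_z(r)/f(z)\}^{\kappa}\qquad\text{for all }r\ge0,\ 0<\kappa\le2/d. \tag{5}$$

Given $Z_i=z$, the variables $F_z(\|Z_j-z\|)$, $j\ne i$, are i.i.d. uniform. Hence $F_z(R_i')$ has mean at most $4/n$, and $F_z(R_i'')$ has mean $k/n$.

Let $\kappa_1$ and $\kappa_2$ be the exponents defining $\rho_n$ and $\sigma_n$. Their sum is at most $9/10$, so (5) and Hölder's inequality give

$$E(\delta_i^2\delta_i'^2\mid Z_i=z)\le C\rho_n\sigma_n\{w^d/f(z)\}^{\kappa_1+\kappa_2}. \tag{6}$$

The analogous bounds hold for $\delta_i^2$ and $\delta_i'^2$ separately. Finally, for $0<\kappa<1$,

$$\int w^{d\kappa}f^{1-\kappa}\le\Big(\int fe^{\|z\|/L}\Big)^{1-\kappa}\Big(\int w^de^{-(1-\kappa)\|z\|/(\kappa L)}\Big)^{\kappa}<\infty .$$

Integrating the conditional bounds against $f$ completes the proof. ∎

The same application of Hölder's inequality shows that, given $Z_i=z$, the ratios $\delta_i^2/\rho_n$, $\delta_i'^2/\sigma_n$ and their product are bounded in $L^{10/9}$. They are therefore uniformly integrable.

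### A.2 Proof of Theorem 2

Fix an anchor $i$. Write $z=Z_i$, $J=J_1(i)$, $N=N(i)$ and $R_j=\|Z_j-z\|$.

Under $H_0$, all $2n$ variables $X_j,Y_j$ are independent given $\mathbf Z=(Z_1,\dots,Z_n)$. Thus $E\{\phi(X_j,Y_l,z)\mid\mathbf Z\}=\phi_z[p_{Z_j},q_{Z_l}]$, even if $j=l$. Bilinearity gives

$$\beta_n=E\,\phi_z[p_{Z_J}-p_z,\ q_{Z_N}-q_z].$$

Condition on $z$, on all the radii $R_j$, and on the uniformly drawn rank of $J$ within $\mathcal M_i$. These determine $J$ and $N$, while the directions of distinct points remain independent. Define

$$e_z(r)=E\{\phi_z[p_Z-p_z,q_Z-q_z]\mid\|Z-z\|=r\},$$

which satisfies $\|e_z(r)\|\le C[r]_z^2$. Separating the cases $J=N$ and $J\ne N$ gives the exact identity

$$\beta_n=\frac1kE\big[\mathbf 1(N\in\mathcal M_i)\,e_z(R_N)\big]+E\big[\mathbf 1(J\ne N)\,\phi_z[\bar p_z(R_J),\bar q_z(R_N)]\big], \tag{7}$$

where $\bar p_z(0)=0$. Similarly,

$$\mu_n=-E\phi_z[p_z,\bar q_z(R_N)],\qquad \nu_n=-E\phi_z[\bar p_z(R_J),q_z]. \tag{8}$$

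Since $[R_N]_z\le\delta_i$ and $[R_J]_z\le\delta_i'$, Lemma 1 proves (a). Under donor exclusion, the first term of (7) vanishes.

For (b), fix a point $z$ at which $\log f$ is differentiable, as it is almost everywhere. As $r\to0$, the direction satisfies $E\omega=r\nabla\log f(z)/d+o(r)$ and $E\omega\omega^T\to I/d$. Taylor expansion yields

$$\bar p_z(r)=\frac{r^2}{2d}\mathcal Lp_z+o(r^2),\qquad e_z(r)=\frac{r^2}d\sum_a\phi_z[\partial_ap_z,\partial_aq_z]+o(r^2),$$

and likewise for $\bar q_z$.

The $F_z(R_j)$ are i.i.d. uniform, and $F_z(r)\sim v_df(z)r^d$. Therefore

$$\big(nf(z)R_N^d,\ nf(z)R_J^d/k,\ \mathbf 1(N\in\mathcal M_i),\ \mathbf 1(J\ne N)\big)\Rightarrow(\zeta,\zeta',\iota,\iota'),$$

with a limit that depends only on $d$ and $\lim k$.

- If $k\to\infty$, then $v_d\zeta/2$ is standard exponential, $v_d\zeta'$ is an independent uniform variable on $[0,1]$, and $\iota=\iota'=1$.
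- If $k$ is fixed, the limit is obtained from a Poisson process whose points are independently marked as donors or anchors with equal probabilities. The closest other point can carry either mark, so the events $\{\iota=1\}$ and $\{\iota'=1,\zeta'>0\}$ both have positive probability.

Uniform integrability permits passage to the limit in (7) and (8) for fixed $z$. The bounds of the form (6) permit dominated convergence in $z$. This proves (b), with

$$c_0=\frac{E\zeta^{2/d}}{2d},\qquad c_1=\frac{E\,\iota\zeta^{2/d}}{d},\qquad c_2=\frac{E\,\iota'(\zeta\zeta')^{2/d}}{4d^2},\qquad c_3=\frac{E\zeta'^{2/d}}{2d}.\qquad∎$$

### A.3 Proof of Lemma 3

We treat the two neighbor rules together. For the oracle rule, regard each $J_b(i)$ with $b\ge1$ as a new index located at $Z_i$, and omit the terms involving $\mathcal M_i$.

*Step 1: no observation is used often.* Let

$$A_j=\#\{i:N(i)=j\}+\#\{(i,b):J_b(i)=j\}.$$

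Cover $\mathbb R^d$ by $C$ cones with apex $Z_j$ and angular diameter less than $\pi/3$. Of two points in one cone, the farther from $Z_j$ is closer to the other point than to $Z_j$.

It follows that $j\in\mathcal M_i$ for at most $Ck$ anchors. Given $\mathbf Z$, the second count in $A_j$ is thus a sum of independent indicators with bounded total mean.

It also follows that, within a cone, every anchor with $N(i)=j$ is closer to $Z_j$ than all other donors in that cone. By exchangeability, the probability that the cone has $t$ closest points and all are anchors is at most $(2/3)^t$.

Hence the $A_j$ have uniformly exponential tails. In particular,

$$E\sum_jA_j^3=O(n),\qquad\max_jA_j=O_p(\log n).$$

The Cauchy–Schwarz inequality and Lemma 1 now give

$$E\sum_i(A_{N(i)}+A_{J_b(i)})(\delta_i+\delta_i')=o(n). \tag{9}$$

*Step 2: conditional means.* Let $\mathcal G$ be generated by $\mathbf Z$ and all the $J_b(i)$. Under $H_0$,

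$$E(D_i^b\mid\mathcal G)=\phi_{Z_i}[p_{Z_{J_b(i)}},\,q_{Z_i}-q_{Z_{N(i)}}]=O(\delta_i).$$

Let $F$ be a coordinate of $\sum_{i\in I}E(D_i^b\mid\mathbf Z)$, and let $F_{-j}$ be the same quantity computed after deleting observation $j$. The deletion changes the $i$th summand by $O(\delta_i)$ if $j\in\{i,N(i)\}$. Otherwise it changes the summand by $O(\delta_i/k)$ if $j\in\mathcal M_i$, and not at all if $j\notin\mathcal M_i$.

The Efron–Stein inequality, Cauchy–Schwarz and (9) give

$$\operatorname{Var}F\le\sum_jE(F-F_{-j})^2\le C\,E\sum_iA_{N(i)}\delta_i^2=o(n).$$

Given $\mathbf Z$, the independent choices $J_b(i)$ add a variance of at most $C\sum_i\delta_i^2$. Consequently,

$$E(S^b\mid\mathcal G)-ES^b=o_p(n^{-1/2}). \tag{10}$$

With $\delta_i$ replaced by $1$, the same argument shows under any law that $\operatorname{Var}E\{\sum_ih(W_i^{b,\pm})\mid\mathcal G\}\le Cn$. Given $\mathcal G$, summands that use disjoint observations are independent, so the conditional variance is at most $C\sum_jA_j^2$. This proves (a).

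*Step 3: conditional covariances.* Assume $H_0$, and put

$$\bar D_i=\int\{\phi(x,Y_i,Z_i)-\phi(x,Y_{N(i)},Z_i)\}\,p_{Z_i}(dx).$$

Consider $\operatorname{Cov}(D_i^b,D_{i'}^{b'}\mid\mathcal G)$. The two contrasts share an $X$-variable when $J_b(i)=J_{b'}(i')$, and share a $Y$-variable when $N(i)=N(i')$. If they share neither, the covariance is zero. Four cases remain.

1. *Only $X$ is shared.* The mean of $D_i^b$ given this variable is $O(\delta_i)$, and so is the covariance.
2. *Only $Y$-variables are shared.* Integrating out the two $X$-variables gives $\operatorname{Cov}(\bar D_i,\bar D_{i'}\mid\mathbf Z)+O(\delta_i'+\delta_{i'}')$.
3. *Both are shared and $(i,b)\ne(i',b')$.* The expected number of pairs with $N(i)=N(i')$ is $O(n)$. Given $\mathbf Z$, each shares an $X$-variable with probability at most $1/k$. Using the formula of case 2 for these pairs therefore costs $O_p(n/k)$ in total.
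4. *$(i,b)=(i',b')$.* Replace all conditional laws by those at $Z_i$, at a cost of $O(\delta_i+\delta_i')$. The contrast becomes $\bar D+\psi(X,Y,Z_i)-\psi(X,Y',Z_i)$, whose three terms are uncorrelated. Up to the same error, its variance is $\operatorname{Var}(\bar D_i\mid\mathbf Z)+2E(\psi\psi^T\mid Z_i)$.

Let $\Xi_n$ be the covariance matrix of $(\sqrt n\,|I_t|^{-1}\sum_{i\in I_t}\bar D_i)_{t=1,2}$ given $\mathbf Z$. It is $O_p(1)$ and does not depend on the sampling rule. Summing the four cases, and using (9) and the law of large numbers, gives

$$\operatorname{Cov}(G^b,G^{b'}\mid\mathcal G)=\Xi_n+\mathbf 1(b=b')\operatorname{diag}(6\Omega,12\Omega)+o_p(1). \tag{11}$$

Next let $V_n=n^{-1/2}\sum_jg(X_j,Y_j,Z_j)$. Its conditional mean is zero, and its conditional variance tends to $Eg^2$. By (3), its $j$th summand is uncorrelated with any term that does not involve both $X_j$ and $Y_j$. For $b\ge1$ we have $\Pr(J_b(i)\in\{i,N(i)\})\le2/k$, and hence

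$$\operatorname{Cov}(G^b,V_n\mid\mathcal G)=\mathbf 1(b=0)(\gamma,\gamma)+o_p(1). \tag{12}$$

*Step 4: normality.* We use Janson's bound [7]. If $M$ variables bounded by $a$ have a dependency graph of maximal degree $D$, then the $r$th cumulant of their sum is at most $C_rM(D+1)^{r-1}a^r$ in absolute value.

Given $\mathcal G$, any linear combination of $V_n$ and the $G^b$ is, up to a constant, such a sum. Here $M=O(n)$, $a=O(n^{-1/2})$ and $D=O_p(\log n)$. Its conditional cumulants of order $r\ge3$ therefore vanish in the limit. By (10), so does its conditional mean.

Pass to a subsequence along which $\Xi_n\Rightarrow\Xi$. Given $\Xi$, the joint limit is Gaussian with covariances (11) and (12). This is the stated null limit, with $H\mid\Xi\sim N(0,\Xi)$.

The log-likelihood ratio for (3) is $V_n-Eg^2/2+o_p(1)$. The alternatives are thus contiguous, and Le Cam's third lemma gives the shift in (12). ∎

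All the null estimates above are uniform for fixed $d,m,B,L$. They apply to laws and features that vary with $n$, after passing to a subsequence along which $\Omega$ converges.

### A.4 Proof of Theorem 4

Let $\Sigma=\operatorname{Cov}(\phi)$. Since $\psi$ is an orthogonal projection of $\phi-E\phi$, we have $\Sigma\succeq\Omega\succeq L^{-1}I$.

Apply Theorem 2(a) and Lemma 3(a) to the entries of $\phi$ and $\phi\phi^T$. In every fold, class and repetition, their averages differ from the population values by $O_p(\sigma_n)$. Also $S^b=O_p(\rho_n)$.

Let $\hat E$ be the average over both training classes in repetition $b$, and write the logit as $s=\theta_0+\theta^T(\phi-\hat E\phi)$. Up to a constant, the log-likelihood divided by $|I_1|$ is

$$\tfrac12\theta^TS_1^b-2\hat E\log\cosh(s/2).$$

This function is concave and has bounded third derivatives. At zero, its gradient is $(0,S_1^b/2)$ and its Hessian is $-\frac12\operatorname{diag}(1,\Sigma+O_p(\sigma_n))$. With probability tending to one it has a unique maximizer, and

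$$\hat\theta=\Sigma^{-1}S_1^b+O_p(\sigma_n\|S_1^b\|).$$

The intercept cancels in (2). Expanding the logarithm to second order gives

$$T^b=\Psi(S^b)+O_p(\sigma_n\|S^b\|^2),\qquad \Psi(s_1,s_2)=s_1^T\Sigma^{-1}s_2-\tfrac12s_1^T\Sigma^{-1}s_1. \tag{13}$$

So far, the only condition used on $k$ is $k=o(n)$.

Under (i) or (ii), we have $k\to\infty$, $\sqrt n\beta_n\to0$ and $\sqrt n\rho_n\sigma_n\to0$. Therefore $\tilde G^b=\sqrt n\{S^b-(\mu_n,\mu_n)\}$ equals $G^b+o(1)$. Put $\tau_n=\|\mu_n\|+n^{-1/2}\le C\rho_n$. Then $S^b=O_p(\tau_n)$, and (13) becomes

$$\frac{\sqrt n}{\tau_n}\Big(T^b-\tfrac12\mu_n^T\Sigma^{-1}\mu_n\Big)=\frac{\mu_n^T}{\tau_n}\Sigma^{-1}\tilde G_2^b+\frac{\Psi(\tilde G^b)}{\sqrt n\,\tau_n}+O_p(\sqrt n\,\tau_n\sigma_n).$$

The remainder is $o_p(1)$.

Take any sequence of admissible laws and features. Pass to a subsequence along which Lemma 3(b) applies, $\Sigma$ converges, and

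$$\big(\mu_n/\tau_n,\ 1/(\sqrt n\tau_n)\big)\to(e,e_0).$$

Since $\|e\|+e_0=1$, the polynomial $\pi(s)=e^T\Sigma^{-1}s_2+e_0\Psi(s)$ is not constant. The normalized statistics converge jointly to $(\pi(H+\xi^b))_{b=0}^B$.

Given $H$, these limits are i.i.d., and they are atomless because $\xi^b$ has a density. The limiting rank of $T^0$ is therefore uniform, and $\Pr(p\le\alpha)\to\alpha$. As the sequence was arbitrary, the convergence is uniform.

Under (3), contiguity preserves the $o_p(1)$ remainders. The oracle rule has the same $\mu_n$, and $\beta_n=\nu_n=0$. By Lemma 3(b), its normalized statistics have the same subsequential limits, again without ties. The two powers thus differ by $o(1)$. ∎

### A.5 Proof of Theorem 5

Under $H_0$, Theorem 2(a) and Lemma 3(a) give

$$nE(\bar S_j^b-\bar S_j^{b'})^2\le C4^{-j}$$

for the $j$th feature. The coordinates beyond a large fixed index are therefore negligible in $\ell_2$. By contiguity, the same holds under (3).

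Centering across repetitions cancels both $\mu_n$ and $H$. Lemma 3(b) then shows that, in direction $tg$,

$$(nU^b)_b\Rightarrow(\|\zeta^b-\bar\zeta\|^2)_b .$$

Here the $\zeta^b$ are independent Gaussian elements of $\ell_2$ with covariance $4\Omega$ and mean $t\gamma\mathbf 1(b=0)$, and $\bar\zeta$ is their average.

(a) For $t=0$ the limit is exchangeable. The difference of two components is $\langle\zeta^b-\zeta^{b'},\zeta^b+\zeta^{b'}-2\bar\zeta\rangle$. The two factors are independent centered Gaussians. Because $B\ge2$, both covariances are positive multiples of $\Omega\neq0$. Ties thus have probability zero, and the limiting rank is uniform.

(b) The features determine the law, so $\gamma\ne0$. As $t\to\infty$, the limiting component $b=0$, divided by $t^2$, tends to $B^2\|\gamma\|^2/(B+1)^2$. Every other component, divided by $t^2$, tends to $\|\gamma\|^2/(B+1)^2$. The observed statistic is therefore strictly largest with probability tending to one.

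(c) Let $Q$ be the law with the same $(X,Z)$ and $(Y,Z)$ marginals as $P$ under which $H_0$ holds. An example whose $X$ and $Y$ come from different observations has conditional mean $\phi_{Z_i}[p_{Z_i},q_{Z_i}]+O(\delta_i+\delta_i')$.

This always applies to $W_i^{0,-}$. For $b\ge1$, it applies to each $W_i^{b,\pm}$ with probability at least $1-1/k$. Lemmas 1 and 3(a) give, in probability in $\ell_2$,

$$\bar S^0\to E_P\phi-E_Q\phi\ne0,\qquad \bar S^b\to0\quad(b\ge1).$$

The comparison in (b) finishes the proof. ∎

### A.6 Proof of Theorem 6

Sufficiency is Theorem 4. For the remaining claims, let $\Phi$ be the standard normal distribution function, and put

$$a=(2/d,\dots,2/d)^T,\qquad \eta(z)=E(\operatorname{sign}X\mid Z=z)=2\Phi(a^Tz)-1.$$

Then $\phi_z[p_{z'},q_{z''}]=\eta(z')\eta(z'')$. Moreover, $u:=E\phi=E\eta^2\in(0,1)$, $\Sigma=1-u^2$, and $\Omega=E(1-\eta^2)^2>0$. Since $\nabla\log f=-z$,

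$$\mathcal L\eta=-2(\|a\|^2+2)(a^Tz)\,\Phi'(a^Tz).$$

Thus $-\eta\mathcal L\eta$, $\|\nabla\eta\|^2$ and $(\mathcal L\eta)^2$ are positive almost everywhere.

By passing to subsequences, we may assume that $k$ is fixed or tends to infinity. Theorem 2(b) shows that $\mu_n,\nu_n,\beta_n$ are eventually positive, with

$$\mu_n\asymp\rho_n\gg n^{-1/2},\qquad \nu_n\asymp\sigma_n,\qquad \sqrt n\,\beta_n\asymp\Lambda_n. \tag{14}$$

*Case 1: $k$ is fixed.* Integration by parts gives

$$\int(-\eta\mathcal L\eta)f^{1-2/d}=\int\|\nabla\eta\|^2f^{1-2/d}+\Big(1+\frac2d\Big)\int\eta\,(z\cdot\nabla\eta)f^{1-2/d}.$$

The last integrand is nonnegative. Together with $c_1\le2c_0$, this shows that $\beta_n/\mu_n\to\varkappa$ for some $\varkappa\in(0,2/k]\subset(0,1]$.

By Lemma 3(a), $S_t^0/\mu_n\to1$ and $S_t^b/\mu_n\to1-\varkappa$ in probability for $b\ge1$. Expansion (13) yields

$$\frac{T^0}{\mu_n^2}\to\frac1{2\Sigma},\qquad\frac{T^b}{\mu_n^2}\to\frac{(1-\varkappa)^2}{2\Sigma}.$$

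Hence $p=1/(B+1)$ with probability tending to one. This argument uses only the means and variances of the class averages in each repetition. It therefore does not depend on the splitting convention.

*Case 2: $k\to\infty$.* The remainder in (13) now matters, so we use an exact formula. Let $u_t^b$ be the average of $\phi$ over the negative examples in $I_t$. The logistic model is saturated. Dropping the index $b$, we have

$$\hat\theta=\operatorname{artanh}(u_1+S_1)-\operatorname{artanh}(u_1),\qquad T=\hat\theta S_2-K(\hat\theta,u_2),$$

where $K(\theta,v)=\log(\cosh\theta+v\sinh\theta)-v\theta$. Its derivatives satisfy

$$\partial_\theta K=(1-v^2)\theta+O(\theta^2),\qquad\partial_vK=-v\theta^2+O(|\theta|^3).$$

By (14), $\beta_n=o(\mu_n)$. Thus $S_t^b=\mu_n(1+o_p(1))$ and $u_t^b=u+o_p(1)$ for all $b$ and $t$.

Put $\vartheta_n=\mu_n/(1-u^2)$. Uniformly on the segment joining the arguments of $T^0$ and $T^b$,

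$$\hat\theta=\vartheta_n(1+o_p(1)),\quad S_2-\partial_\theta K=o_p(\vartheta_n),\quad\frac{\partial\hat\theta}{\partial S_1}=O_p(1),\quad\frac{\partial\hat\theta}{\partial u_1}=O_p(\vartheta_n).$$

On this segment, the gradient of $T$ with respect to $(S_1,S_2,u_1,u_2)$ is therefore

$$\big(o_p(\vartheta_n),\ \vartheta_n(1+o_p(1)),\ o_p(\vartheta_n^2),\ u\vartheta_n^2(1+o_p(1))\big).$$

The increments are

$$S_t^0-S_t^b=\beta_n+n^{-1/2}(G_t^0-G_t^b),\qquad u_t^0-u_t^b=\nu_n-\beta_n+O_p(n^{-1/2}).$$

The mean value theorem gives

$$\frac{\sqrt n}{\vartheta_n}(T^0-T^b)=\lambda_n+G_2^0-G_2^b+o_p(1+\lambda_n),\qquad\lambda_n=\sqrt n\,(\beta_n+u\vartheta_n\nu_n).$$

Both terms of $\lambda_n$ are positive, so (14) implies $\lambda_n\asymp\Lambda_n$. If $\lambda_n\to\infty$, the test rejects with probability tending to one.

If $\lambda_n\to\lambda\in(0,\infty)$, Lemma 3(b) shows that the rejection probability tends to

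$$\Pr\Big(1+\sum_{b=1}^B\mathbf 1(\xi_2^b\ge\xi_2^0+\lambda)\le\alpha(B+1)\Big).$$

At $\lambda=0$ this probability equals $\alpha$. For $\lambda>0$, the event additionally contains the configurations in which every $\xi_2^b$ with $b\ge1$ lies in $(\xi_2^0,\xi_2^0+\lambda)$. These have positive probability, so the limit exceeds $\alpha$.

Finally, minimizing over $k$ gives $\Lambda_n\ge n^{1/2-2/d-2/(d+2)}$. The exponent is positive for $d\ge8$, which proves the last assertion. ∎
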